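\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tO}{\widetilde{\mathcal O}}

\begin{document}

\title{Constrained Policy Reuse with $\tO(\epsilon^{-2})$ Online Slots: Calibrating Mismatched Offline Data under Observed I.I.D. Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning-based resource allocation reuses offline data from related scenarios to save online interactions. We determine how the online cost then scales with the accuracy $\epsilon$. We consider uniformly mixing average-cost constrained Markov decision processes (CMDPs) with known dynamics and observed i.i.d. inputs of unknown law, such as channels and arrivals. The policy class has bounded Fisher information, one of finitely many given policies is feasible, and the target input law has density at most $B$ relative to the offline law. We show that $\tO(\epsilon^{-2}\log B)$ online slots, recorded under any policy, suffice to find an $\epsilon$-Fritz John point that is at most $\epsilon$ worse than every feasible given policy. Under a constraint qualification it is an $\mathcal O(\epsilon)$-Karush-Kuhn-Tucker (KKT) point. The bound is polynomial in the mixing time and the Fisher bound, and does not otherwise depend on the number of parameters, states or actions. For smooth policies, the offline data and computation are polynomial as well. The exponent $2$ is optimal and improves on the dimension-free exponent $3$ of variance-reduced policy gradient methods. In contrast, if the mismatch is seen only through the action taken, then $\widetilde\Omega(\epsilon^{-3})$ online interactions can be necessary, even with unlimited offline data and $B=3/2$.
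\end{abstract}

\begin{IEEEkeywords}
Constrained reinforcement learning, policy reuse, offline data, sample complexity, wireless resource allocation.
\end{IEEEkeywords}

\section{Introduction}
A base station that learns its allocation policy in the field pays for every slot of learning with energy, signaling and delay. Channel and traffic logs from other cells cost little, but they follow a different distribution. A policy trained on them may be far from stationary in the target cell and may violate its constraints. The designer therefore needs to know how many slots of the target cell are still required once such logs are available.

Constrained stochastic successive convex approximation (CSSCA) \cite{cssca} underlies several constrained reinforcement learning (RL) methods that converge to KKT points \cite{scaopo,sldac}. Liu, Zhou and Wang \cite{fused} extend this line with Fused-CPRO, which optimizes a neural policy together with the reuse probabilities of old policies and mixes offline data into its estimates. Their experiments show a large saving in online interactions. In their bounds, however, the offline data appear only as an extra error term, which is removed by sending the offline weight to zero. The saving itself is left unproved.

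The known rates show what a proof has to beat. Variance-reduced policy gradient methods reach gradient norm $\epsilon$ with $\mathcal O(\epsilon^{-3})$ samples, and this exponent is optimal in gradient-oracle models \cite{arjevani,paczolay}. The exponent $2$ is known for convex problems \cite{foster}, or at the price of a factor that grows with the number of parameters \cite{montenegro}. Neither case fits a large neural policy. For data with shifted dynamics, tabular lower bounds show that there is no gain in general \cite{qu}.

We show that the exponent $2$ is attainable for non-convex constrained problems of any dimension when the mismatch lies in observed inputs, as it does in delay-constrained power control. The offline data need not predict the right policy. It is enough that they cover the inputs that occur online. The contributions are as follows.

\begin{itemize}
\item \textbf{A dimension-free $\tO(\epsilon^{-2})$ online cost:}
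Assume known dynamics, observed i.i.d. inputs, mixing time $\tau$, Fisher information at most $G^2$, density ratio at most $B$, and a feasible policy among those given. Then $\tO(G^2\tau^4\epsilon^{-2}\log B)$ online slots yield an $\epsilon$-Fritz John point, which is an approximate KKT point under a constraint qualification (Theorem~\ref{thm:main}). The slots can be served by a trusted rule, so no exploratory action is taken.

\item \textbf{Calibration of trajectories by single-slot weights:}
Reweighting offline trajectories of length $H$ faces density ratios as large as $B^H$. We reweight single slots instead, and still make the simulator accurate on the trajectory statistics of the policy that was trained in it (Lemma~\ref{lem:cal}). The overhead is polynomial in $B$ and $H$.

\item \textbf{Limits of offline data reuse:}
The exponent $2$ cannot be lowered. If the mismatch is action-dependent, then $\widetilde\Omega(\epsilon^{-3})$ interactions are necessary in the worst case, even for two states and a fully known source environment with $B=3/2$ (Theorem~\ref{thm:lower}).
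\end{itemize}

Section~\ref{sec:model} formulates the problem. Sections~\ref{sec:alg} and~\ref{sec:analysis} describe and analyze the algorithm, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Constrained Policy Reuse with Mismatched Offline Data}
\label{sec:model}

\subsection{Delay-Constrained Power Control}
In the downlink multi-user MIMO model of \cite{fused}, the backlog of user $k$ obeys
\[
x_{k,t+1}=\max\{x_{k,t}+A_{k,t}-R_k(\mathbf H_t,a_t),\,0\}.
\]
The action $a_t$ sets the powers and the precoder, $\mathbf H_t$ is the channel, $A_{k,t}$ is the arriving data, and the service $R_k$ is a known function. The goal is minimum average power under average delay limits. Only the law of $\xi_t=(\mathbf H_t,A_t)$ is unknown, and the base station sees $\xi_t$ whatever it does. A record of these inputs can thus be replayed under any policy \cite{sinclair}. We take buffers to be finite, so that costs are bounded.

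\subsection{CMDP with Observed Inputs}
The state is $s_t=(x_t,\xi_t)$. The inputs $\xi_t$ are i.i.d. with unknown law $P$ on a standard Borel space, and each is observed by the end of its slot. Given $(s_t,a_t)$, the variable $x_{t+1}$ is drawn from a known kernel. The costs $C_0,\dots,C_I$ are known and lie in $[0,1]$.

Actions follow $\pi_\theta(\cdot\mid s)$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$. The policy may ignore parts of the state, such as the current arrivals. The main example is the mixed policy $\sum_n\rho_n\pi_n$ of \cite{fused}, for which $\theta$ holds the free reuse probabilities and the weights of the new network. The problem is
\begin{equation}
\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad J_i(\theta)\le0,\quad i=1,\dots,I,
\label{eq:problem}
\end{equation}
where $J_i$ is the long-run average of $C_i$ minus a limit $c_i$, and $c_0=0$. We are also given a finite set $\mathcal R\subset\Theta$ of reference policies, for example old policies or expert rules.

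The offline data are independent inputs from a law $\mu$. With several source scenarios, $\mu$ is their uniform mixture. The policies that were running when the inputs were logged play no role.

\subsection{Approximate KKT Points}
For $g\in\mathbb R^d$, let
\[
\gap_\theta(g)=\max\{\langle g,\theta-\theta'\rangle:\theta'\in\Theta,\ \|\theta'-\theta\|\le1\}.
\]
This function is $1$-Lipschitz in $g$. It equals $\|g\|$ if the unit ball around $\theta$ lies in $\Theta$. We call $\theta$ an \emph{$\epsilon$-Fritz John ($\epsilon$-FJ) point} if some probability vector $(\lambda_0,\dots,\lambda_I)$ satisfies
\begin{equation}
\begin{gathered}
\gap_\theta\Big(\sum_{i=0}^I\lambda_i\nabla J_i(\theta)\Big)\le\epsilon,\qquad \max_{i\ge1}J_i(\theta)\le\epsilon,\\
J_i(\theta)\ge-\epsilon\quad\text{whenever } i\ge1 \text{ and }\lambda_i>0.
\end{gathered}
\label{eq:fj}
\end{equation}
It is an \emph{$\epsilon$-KKT point} if \eqref{eq:fj} holds with $\lambda_0=1$ and arbitrary $\lambda_1,\dots,\lambda_I\ge0$. Without constraints the two notions coincide.

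We say that $\theta$ is \emph{$\varsigma$-qualified} if some $\theta'\in\Theta$ with $\|\theta'-\theta\|\le1$ has $\langle\nabla J_i(\theta),\theta-\theta'\rangle\ge\varsigma$ for all $i\ge1$ with $J_i(\theta)\ge-\epsilon$. This is a quantitative Mangasarian--Fromovitz condition. It plays the role of the Slater condition in \cite{fused}.

We write $\nu f=\int f\,d\nu$. The symbol $\tO$ hides factors polylogarithmic in the displayed parameters and in $I$, $|\mathcal R|$, $1/\delta$ and $\log B$, where $\delta$ is the failure probability.

\section{Calibrated Reuse Algorithm}
\label{sec:alg}
The algorithm keeps a weight function $w$ with values in $(0,B]$. Its simulator draws i.i.d. inputs from $Q=w\,\mu/\mu w$ by accepting each offline input $\xi$ with probability $w(\xi)/B$. In each round, a policy is trained in the simulator and the outcome is audited against online data. A failed audit changes $w$. The same online data serve all rounds. The constants $G$, $\tau$ and $B$ are specified in Section~\ref{sec:assume}.

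\subsection{Policy Module}
Let $H$ be the least integer $H\ge\tau$ with
\begin{equation}
G(8H+4\tau)2^{-H/\tau}\le\epsilon/32,
\label{eq:H}
\end{equation}
so that $H=\mathcal O(\tau\log(G\tau/\epsilon))$. A \emph{rollout} runs a policy for $H$ slots from a fixed $x_1$. For any input law $Q$, let $J_i^Q(\theta)=\E[C_i(s_H,a_H)]-c_i$ in such a rollout.

A \emph{solver} is any procedure that uses only the simulator and returns $(\theta,\lambda)$ with the following property.

\smallskip
\noindent\textbf{(S)} Let $\mathcal R_Q=\{\theta'\in\mathcal R: J_i^Q(\theta')\le\epsilon/8\ \forall i\ge1\}$. If $\mathcal R_Q\neq\emptyset$, then $(\theta,\lambda)$ is an $\epsilon/2$-FJ pair for the functions $J_i^Q$, and $J_0^Q(\theta)\le\min_{\mathcal R_Q}J_0^Q+\epsilon/4$.
\smallskip

Such a pair always exists. Appendix~\ref{app:main} gives a polynomial solver for smooth policies.

From $(\theta,\lambda)$ we build \emph{tests}. A test is a function $f(z,\omega)\in[-1,1]$ of an input trace $z=(z_1,\dots,z_H)$ and of simulation randomness $\omega$. We write $Q^Hf$ for its mean when $z\sim Q^{\otimes H}$. Set
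\[
\Gamma=G\sqrt H,\quad b=\sqrt{2\log(320\Gamma/\epsilon)},\quad \alpha=\frac{\epsilon}{16b\Gamma}.
\]
\begin{itemize}
\item \emph{Value tests.} For each $i$ and each $\theta'\in\mathcal R\cup\{\theta\}$, the test is $C_i(s_H,a_H)$ in one rollout of $\pi_{\theta'}$ on $z$.
\item \emph{Gradient tests.} Average the vector
\begin{equation}
\sum_{i=0}^I\lambda_iC_i(s_H,a_H)\sum_{t=1}^H\nabla\log\pi_\theta(a_t\mid s_t)
\label{eq:reinforce}
\end{equation}
over $\lceil(32\Gamma/\epsilon)^2\rceil$ independent rollouts on $z$. Project the average onto the ball of radius $\Gamma$ to obtain $\hat h(z,\omega)$. For each of $m_1$ fresh vectors $\zeta\sim\mathcal N(0,\mathbf I_d)$, the test is $\langle\zeta,\hat h\rangle/(b\Gamma)$ clipped to $[-1,1]$.
\end{itemize}
There are $m=(I+1)(|\mathcal R|+1)+m_1$ tests per round.

\subsection{Estimation Module}
\label{sec:est}
This module estimates $Pq$ to a given accuracy $a\le1$ for adaptively chosen single-slot functions $q$ with $|q|\le1$. Let $L$ be the least positive integer with $(2L+2)2^{2-L}\le a$, and set
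\[
\gamma=2^{2-L},\quad R_\ell=2^{2-\ell},\quad p=\lceil1+\log(2BL/\gamma)\rceil .
\]
The module owns $L$ folds of $n_0$ online inputs, with empirical measures $\hat P_1,\dots,\hat P_L$. Put $\hat P_0=0$ and $D_\ell=\hat P_\ell-\hat P_{\ell-1}$. Level $\ell$ keeps a function $v_\ell$, initially zero, and imitates $D_\ell$ by the signed measure
\[
\nu_\ell=R_\ell\,\frac{\sinh v_\ell}{\mu\cosh v_\ell}\,\mu .
\]
On query $q$, the following \emph{pass} is repeated until it returns.
\begin{enumerate}
\item Set $\tilde q=q\cdot\mathbf 1\{\max_\ell|v_\ell|\le2p-1\}$. From fresh offline data, compute estimates $y_\ell$ of $\nu_\ell\tilde q$ with accuracy $\gamma$.
\item If $|D_\ell\tilde q-y_\ell|\le2\gamma$ for every $\ell$, return $\sum_\ell y_\ell$.
\item Otherwise, each violating level makes the update
\[
v_\ell\leftarrow v_\ell+(\gamma/R_\ell)\operatorname{sign}(D_\ell\tilde q-y_\ell)\,\tilde q .
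\]
\end{enumerate}
The module aborts if a level makes more than $U_\ell=2p\,4^{L-\ell}$ updates.

\subsection{Calibration Module}
Let $S=\lceil\log_2(5H/\alpha)\rceil$. For the scales $j=0,\dots,S$, put
\[
\Delta_j=2^{-j},\qquad K_j=\lceil128\Delta_j^{-2}\log B\rceil,\qquad K=K_S .
\]
Scale $j$ owns a pool $\mathcal P_j$ of $N_j$ online traces of length $H$, and its own copy of the estimation module with accuracy $\Delta_j/4$. All pools and folds are disjoint. The sizes $n_0$ and $N_j$ are given in \eqref{eq:n0} and \eqref{eq:Nj}, and $m_1=\lceil\log_2(4(K+1)/\delta)\rceil$. Every change of $w$ has the form
\begin{equation}
w\leftarrow\min\{B,\,we^{\eta g}\},\qquad|g|\le1.
\label{eq:update}
\end{equation}

\textbf{Step 1: Rescale.} Estimate $\mu w$ offline with accuracy $\Delta_S/16$. If the estimate differs from $1$ by more than $\Delta_S/8$, apply \eqref{eq:update} with $\eta=\Delta_S/64$ and the constant $g=\pm1$ that moves it toward $1$, and repeat.

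\textbf{Step 2: Audit.} Given a trace $z\in\mathcal P_j$ and a test $f$, draw a \emph{partner} $(z',\omega)$ with $z'\sim Q^{\otimes H}$. For $t=1,\dots,H$, define
\begin{equation}
q_t(\xi)=f(z_1,\dots,z_{t-1},\xi,z'_{t+1},\dots,z'_H,\omega).
\label{eq:hybrid}
\end{equation}
Estimate $Pq_t$ with the module of scale $j$ and $Qq_t$ with the simulator, both with accuracy $\Delta_j/4$. An \emph{alarm} occurs if the first estimate minus the second exceeds $\Delta_j$ in absolute value. In that case apply \eqref{eq:update} with $\eta=\Delta_j/16$ and $g=\pm q_t$, taking the sign of this difference.

The algorithm aborts after more than $K_j$ alarms at scale $j$, more than $K$ alarms in total, or more than $16K$ rescalings. It is summarized in Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Calibrated Reuse}\label{alg:main}
\begin{algorithmic}[1]
\STATE Run any policy online. Split the recorded inputs into pools and folds. Set $w\equiv1$.
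\LOOP
\STATE Rescale $w$ and let $Q=w\,\mu/\mu w$.
\STATE Call the solver on $Q$ to get $(\theta,\lambda)$. Build the tests.
\STATE Audit all scales, traces and tests in a fixed order. At the first alarm, update $w$ and begin a new round.
\STATE If no alarm occurred, \textbf{return} $\theta$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Relation to Prior Data Reuse Methods}
Alternating between model fitting and policy training is an established idea \cite{ross}, where new real data are gathered in each round. Capped multiplicative weights come from boosting and dense model theorems \cite{bhk}, and \eqref{eq:hybrid} is the usual hybrid argument. Our analysis of the pools is a form of sample compression \cite{lw}.

The estimation module belongs to adaptive data analysis. It uses the lazy updates of private multiplicative weights \cite{hr} and a description-length argument \cite{dwork}. For many queries at accuracy $a$, the cost is of order $a^{-3}$ on a finite domain in \cite{bassily} and $a^{-4}$ under a density ratio bound in \cite{huh}. See \cite{lyu} for lower bounds. Gribelyuk \emph{et al.} \cite{gribelyuk} recently answered $k$ queries with $\tO(\sqrt k/a+a^{-2})$ samples, also by reweighting. Lemma~\ref{lem:est} is a self-contained tool with the same exponent in $a$.

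These results concern linear functionals of $P$. A policy gradient is a high-dimensional polynomial of degree $H$ in $P$. Treating a trace as one sample makes it linear, but raises the density ratio to $B^H$. The main new step here, Lemma~\ref{lem:cal}, avoids this blow-up and keeps the exponent $2$.

\section{Online Cost and Performance Analysis}
\label{sec:analysis}

\subsection{Key Assumptions and Technical Challenges}
\label{sec:assume}

\begin{assumption}[Problem structure]\label{as:structure}~
\begin{itemize}
\item \textbf{Mixing:} There is an integer $\tau\ge1$ such that, under $P$ and any $\pi_\theta$, the laws of $x_{\tau+1}$ from any two values of $x_1$ are within total variation distance $1/2$.
\item \textbf{Fisher information:} For every $s$, the map $\theta\mapsto\sqrt{\pi_\theta(\cdot\mid s)}$ is continuously differentiable in $L^2$, and $\E_{a\sim\pi_\theta(\cdot\mid s)}\|\nabla\log\pi_\theta(a\mid s)\|^2\le G^2$, where $G\ge1$.
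\item \textbf{Feasibility:} Some member of $\mathcal R$ is feasible for \eqref{eq:problem}. The algorithm need not know which.
\end{itemize}
\end{assumption}

\begin{assumption}[Related offline data]\label{as:ratio}
$dP/d\mu\le B$ for a known $B\ge e$.
\end{assumption}

Assumption~\ref{as:structure} corresponds to the geometric mixing, bounded score and feasible initial point in \cite{fused}. Mixing is not required under $\mu$ or $Q$. Assumption~\ref{as:ratio} allows the offline costs and gradients to be wrong by a constant.

There are two difficulties. First, the number of rounds is of order $\epsilon^{-2}$, so a fresh audit in every round would cost $\epsilon^{-4}$ slots. Second, an alarm writes an online trace into $w$, and every later policy may overfit that trace.

\subsection{Accuracy of the Tests and Estimates}

\begin{lemma}[Tests certify the policy]\label{lem:tests}
Under Assumption~\ref{as:structure}, each $J_i$ is continuously differentiable with $\|\nabla J_i\|\le4G\tau$. Fix $Q$ and a pair $(\theta,\lambda)$ satisfying (S). With probability at least $1-2^{-m_1}$ over the vectors $\zeta$, the following holds. If $|P^Hf-Q^Hf|\le\alpha$ for all tests $f$, then $\theta$ is an $\epsilon$-FJ point of \eqref{eq:problem}, and $J_0(\theta)\le J_0(\theta')+\epsilon$ for every feasible $\theta'\in\mathcal R$.
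\end{lemma}

\emph{Proof sketch.} Mixing reduces long-run averages to $H$ slots. A Gaussian projection detects a gradient error in any dimension with constant probability. See Appendix~\ref{app:tests}.

\begin{lemma}[Reusable single-slot estimates]\label{lem:est}
Under Assumption~\ref{as:ratio}, consider at most $M$ queries from a procedure that sees the folds only through the answers. With probability at least $1-\delta$, the estimation module does not abort and all its answers have error at most $a$. It uses $\tO(a^{-2}\log B\log(2M))$ online inputs and $\operatorname{poly}(B,M,1/a,\log(1/\delta))$ offline inputs and query evaluations.
\end{lemma}

\emph{Proof sketch.} A level that updates rarely reveals little about its folds. These folds then stay close to $P$ on the functions used, so the next level has less to correct. The number of updates falls geometrically with the level. See Appendix~\ref{app:est}.

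\subsection{Accuracy of the Calibrated Simulator}

\begin{lemma}[Trajectory calibration]\label{lem:cal}
Let Assumption~\ref{as:ratio} hold and let $\alpha\in(0,1]$. Suppose the $m$ tests of each round are produced by any procedure from $w$, offline data and fresh randomness. With probability at least $1-\delta/2$, the loop returns within $K+1$ rounds, and the final round satisfies
\[
|P^Hf-Q^Hf|\le\alpha\quad\text{for each of its tests } f .
\]
The number of online inputs is $\tO(H^3\alpha^{-2}\log B\log(2m))$. On the same event, the calibration uses $\operatorname{poly}(B,H,m,1/\alpha,\log(1/\delta))$ offline inputs and test evaluations.
\end{lemma}

\emph{Proof sketch.} An alarm at scale $j$ lowers a relative entropy by order $\Delta_j^2$, so only $K_j$ traces of pool $j$ ever enter $w$. Traces with error $\Delta_j$ need only have probability about $\Delta_S/\Delta_j$. By sample compression, a pool of size about $K_j\Delta_j/\Delta_S$ certifies this. Large errors must be rare but cause few alarms, while small errors cause many alarms but may be frequent. Separate pools therefore cost order $\Delta_S^{-2}$, where the same argument for a common pool would give $\Delta_S^{-3}$. See Appendix~\ref{app:cal}.

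\subsection{Online Cost of the Algorithm}

\begin{theorem}[Online cost of Algorithm~\ref{alg:main}]\label{thm:main}
Consider the model of Section~\ref{sec:model} under Assumptions~\ref{as:structure} and~\ref{as:ratio}, with $\epsilon,\delta\in(0,1/2)$. Let each solver call satisfy (S) with probability at least $1-\delta/(8(K+1))$. Algorithm~\ref{alg:main} observes
\[
\tO\!\left(\frac{G^2\tau^4\log B}{\epsilon^2}\right)
\]
online slots under an arbitrary policy. With probability at least $1-\delta$, it returns $\theta$ and the following statements hold.
\begin{enumerate}
\item $\theta$ is an $\epsilon$-FJ point of \eqref{eq:problem}. If $\theta$ is $\varsigma$-qualified with $\varsigma\ge2\epsilon$, it is a $(2+8G\tau/\varsigma)\epsilon$-KKT point.
\item $J_0(\theta)\le J_0(\theta')+\epsilon$ for every feasible $\theta'\in\mathcal R$.
\item The solver is called $\tO(G^2\tau^3\epsilon^{-2}\log B)$ times.
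\item Suppose also that $\nabla J_i^Q$ is $\beta$-Lipschitz for all $i$ and $Q$, and use the solver of Appendix~\ref{app:main}. Then the total numbers of offline inputs, rollouts and convex subproblems over $\Theta$ are polynomial in $B,G,\tau,\beta,I,|\mathcal R|,1/\epsilon$ and $\log(1/\delta)$.
\end{enumerate}
\end{theorem}

\emph{Proof sketch.} Lemma~\ref{lem:cal} supplies the hypothesis of Lemma~\ref{lem:tests} in the final round. The qualification bounds $\lambda_0$ from below. See Appendix~\ref{app:main}.

The smoothness constant does not enter the online cost. If $\|\nabla^2\log\pi_\theta\|\le\beta_0$, one can take $\beta=H(G^2+\beta_0)$.

\begin{remark}[Unbounded density ratios]\label{rem:chi}
Assumption~\ref{as:ratio} can be replaced by $\int(dP/d\mu)^2d\mu\le A$ for a known $A\ge e$. The theorem then holds with $A$ in place of $B$ and failure probability $2\delta$, as shown in Appendix~\ref{app:main}. For example, such an $A$ exists for zero-mean Gaussian channels whose target covariance is strictly below twice the source covariance.
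\end{remark}

\section{Lower Bounds}
\label{sec:lower}
The formulation of \cite{fused} allows the source and target kernels to differ in an arbitrary way. The second part below shows that Theorem~\ref{thm:main} does not extend that far, even with a bounded density ratio. The first part is the standard two-point bound, as in \cite{foster}.

\begin{theorem}[Limits of offline data reuse]\label{thm:lower}
There is $c>0$ such that the following holds for all sufficiently small $\epsilon$. Consider algorithms that know the source environment exactly, have unlimited computation, and return an $\epsilon$-KKT point with probability at least $2/3$ on every instance.
\begin{enumerate}
\item In the model of Section~\ref{sec:model}, with $I=0$, $G=\tau=1$ and $dP/d\mu\le1+10\epsilon$, they need at least $c\epsilon^{-2}$ online slots.
\item There is a family of two-state MDPs with unknown action-dependent transitions on which they need at least $c\epsilon^{-3}/\log^{18}(1/\epsilon)$ online interactions. The family has $I=0$, mixing time $1$, a known policy class with $G=1$, and $1$-Lipschitz $\nabla J_0$. Every transition probability is between $1/2$ and $3/2$ times that of the source.
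\end{enumerate}
\end{theorem}

\emph{Proof sketch.} In part 2, actions are binary words, and the cost falls by order $1/T$ for each leading symbol that agrees with a hidden word of length $T=\widetilde\Theta(1/\epsilon)$. The policy class is designed so that every approximate stationary point reproduces nearly the whole word. Each block of $\mathcal O(\log T)$ symbols needs its own $\widetilde\Omega(T^2)$ interactions. See Appendix~\ref{app:lower}.

\section{Conclusion}
\label{sec:concl}
For uniformly mixing CMDPs with known dynamics and observed i.i.d. inputs, offline data that cover the target inputs allow constrained policy optimization with $\tO(\epsilon^{-2})$ online slots, for any number of parameters. When the mismatch is visible only through the chosen action, the worst-case exponent is at least $3$. We have not optimized the power of $\tau$ or the offline polynomial, and we report no experiments. For observed inputs without offline data, our comparison is with the known rates and oracle lower bounds only. Temporally correlated fading is not covered, nor is the sensing example of \cite{fused}, whose target parameters are unobserved.

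\appendices

\section{Proof of Lemma~\ref{lem:tests}}
\label{app:tests}

\subsection{Truncation}
Fix $i$ and $\theta$, and let the inputs have law $P$. Define
\[
\phi_k(x)=\E[\nabla\log\pi_\theta(a_1\mid s_1)\,C_i(s_{k+1},a_{k+1})\mid x_1=x].
\]
The score formula gives $\nabla J_i^P=\sum_{k=0}^{H-1}\E\phi_k(x_{H-k})$.

By mixing, the law of $x_t$ is within $2^{-\lfloor(t-1)/\tau\rfloor}\le2^{1-t/\tau}$ of the stationary law $d_\theta$. Likewise, $\E[C_i(s_{k+1},a_{k+1})\mid s_1,a_1]$ has oscillation at most $2^{1-k/\tau}$. The score has conditional mean zero, so $\|\phi_k\|\le2G2^{-k/\tau}$.

Replacing the law of $x_{H-k}$ by $d_\theta$ thus changes the $k$th term by at most $8G2^{-H/\tau}$. Since $1-2^{-1/\tau}\ge1/(2\tau)$, the terms $d_\theta\phi_k$ with $k\ge H$ sum to at most $4G\tau2^{-H/\tau}$ in norm. Hence the finite-horizon values and gradients converge uniformly in $\theta$ as the horizon grows. It follows that $J_i$ is continuously differentiable, with $\nabla J_i=\sum_{k\ge0}d_\theta\phi_k$ and $\|\nabla J_i\|\le4G\tau$. By \eqref{eq:H},
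\begin{equation}
|J_i-J_i^P|\le\epsilon/32,\qquad\|\nabla J_i-\nabla J_i^P\|\le\epsilon/32.
\label{eq:trunc}
\end{equation}

\subsection{Random Projections}
Given $z$, the scores in \eqref{eq:reinforce} are martingale differences. Thus \eqref{eq:reinforce} has second moment at most $\Gamma^2$, and its mean $h(z)$ has norm at most $\Gamma$. For every input law $Q$, we have $Q^Hh=\sum_i\lambda_i\nabla J_i^Q(\theta)$. Projection is non-expansive, so
\begin{equation}
\E_\omega\|\hat h(z,\omega)-h(z)\|\le\epsilon/32.
\label{eq:hhat}
\end{equation}

Let $u=P^H\hat h-Q^H\hat h$, and suppose $\|u\|>\epsilon/4$. Then $|\langle\zeta,u\rangle|>\epsilon/8$ with probability at least $0.6$. Let $f_\zeta$ be the test built from $\zeta$. For every $(z,\omega)$, the Gaussian tail bound gives
\[
\E_\zeta|\langle\zeta,\hat h\rangle-b\Gamma f_\zeta|\le\Gamma e^{-b^2/2}=\epsilon/320.
\]
By Markov's inequality, $b\Gamma(P^H-Q^H)f_\zeta$ is within $\epsilon/16$ of $\langle\zeta,u\rangle$ with probability at least $0.9$. So $|(P^H-Q^H)f_\zeta|>\alpha$ with probability at least $1/2$. Except with probability $2^{-m_1}$, accuracy of all tests therefore implies $\|u\|\le\epsilon/4$.

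\subsection{Transfer of the Optimality Conditions}
Assume that all tests are accurate and $\|u\|\le\epsilon/4$. From \eqref{eq:trunc}, \eqref{eq:hhat} and $\alpha\le\epsilon/16$, we get
\begin{equation}
\begin{gathered}
|J_i-J_i^Q|\le\epsilon/8\quad\text{on }\mathcal R\cup\{\theta\},\\
\Big\|\sum_i\lambda_i(\nabla J_i-\nabla J_i^Q)(\theta)\Big\|\le\epsilon/2,
\end{gathered}
\label{eq:transfer}
\end{equation}
each with at least $\epsilon/32$ to spare. Every feasible reference lies in $\mathcal R_Q$, so this set is nonempty. Now (S) and \eqref{eq:transfer} give \eqref{eq:fj}, and also $J_0(\theta)\le J_0(\theta')+\epsilon/2$ for every feasible $\theta'\in\mathcal R$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:est}}
\label{app:est}
Each pass answers a query or makes an update, so there are at most $M'=M+1+\sum_\ell U_\ell$ passes. Take
\begin{equation}
n_0=\lceil768\,p\,\gamma^{-2}\log(12LM'/\delta)\rceil .
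\label{eq:n0}
\end{equation}
Minimality of $L$ gives $\gamma>a/(4L)$, so $Ln_0$ has the stated order.

An update changes $v_\ell$ by at most $1$, and only where $|v_\ell|\le2p-1$. Hence $|v_\ell|\le2p$ always. Also $\mu\cosh v_\ell\ge1$ and $e^p=\mathcal O(BL/\gamma)$. By Hoeffding's inequality, polynomially many fresh offline inputs per pass make all $y_\ell$ accurate with probability $1-\delta/2$.

\subsection{Concentration on Each Fold}
Fix $\ell$. Condition on the other folds, on all offline data, and on all other randomness of the querying procedure. Fold $\ell$ is read only by levels $\ell$ and $\ell+1$, the latter being absent if $\ell=L$. Call the list of the passes and signs of their updates a \emph{record}. The answers depend only on the queries, the functions $v_k$ and the offline data. The record therefore determines all queries and all $v_k$ throughout the run.

A record has at most $U_\ell+U_\ell/4+2\le2U_\ell$ entries, so there are at most $(4M'+1)^{2U_\ell}$ records. For a fixed record and pass, consider $\tilde q$ and the functions $v_\ell/2p$ and $v_{\ell+1}/2p$ at the end of the pass. These are fixed functions $g$ with $|g|\le1$. For each of them,
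\begin{equation}
|(\hat P_\ell-P)g|\le R_\ell/8
\label{eq:conc}
\end{equation}
fails with probability at most $2\exp(-n_0R_\ell^2/128)$. Since $R_\ell^2=\gamma^2U_\ell/(2p)$, this is at most $2(\delta/(12LM'))^{3U_\ell}$. Take a union bound over folds, records, passes and the three functions. With probability $1-\delta/2$, \eqref{eq:conc} holds throughout the actual run.

\subsection{Number of Updates and Accuracy}
Work on both good events. For $\ell\ge2$, \eqref{eq:conc} yields
\[
D_\ell v_\ell\le2p(R_\ell+R_{\ell-1})/8\le pR_\ell .
\]
For $\ell=1$, the bound $D_1v_1\le pR_1$ holds because $R_1=2$.

Let $\Psi(v)=\log\mu\cosh v\ge0$. Apply Hoeffding's lemma to the variable $\pm g(\xi)$ under the law of $(\xi,\pm)$ proportional to $e^{\pm v_\ell(\xi)}\mu(d\xi)$. For $|g|\le1$, this gives
\[
\Psi(v_\ell+\eta g)\le\Psi(v_\ell)+\eta\,\nu_\ell g/R_\ell+\eta^2/2 .
\]
At an update, $\eta=\gamma/R_\ell$ and $g=\pm\tilde q$ satisfies $(D_\ell-\nu_\ell)g>\gamma$. So $D_\ell v_\ell/R_\ell-\Psi(v_\ell)$ grows by at least $\eta^2/2=p/U_\ell$. After $k$ updates,
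\[
\Psi(v_\ell)+kp/U_\ell\le D_\ell v_\ell/R_\ell\le p .
\]
Thus $k\le U_\ell$, and the module does not abort.

The same inequality gives $\Psi(v_\ell)\le p$, whence $\mu(|v_\ell|>2p-1)\le2e^{1-p}$. Therefore $|Pq-P\tilde q|\le2BLe^{1-p}\le\gamma$. Since $\sum_\ell D_\ell=\hat P_L$, a returned answer is within $2L\gamma$ of $\hat P_L\tilde q$. By \eqref{eq:conc}, the latter is within $\gamma/8$ of $P\tilde q$. The total error is at most $(2L+2)\gamma\le a$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:cal}}
\label{app:cal}
Put $\varrho_j=\Delta_S/((S+1)\Delta_j)$ and $M_j=(K+1)N_jmH$. The latter bounds the number of queries at scale $j$. Let $N_j$ be the least positive integer with
\begin{equation}
\varrho_j(N_j-K_j)\ge(K_j+1)\log(2M_j+1)+\log\tfrac{8(S+1)}{\delta}.
\label{eq:Nj}
\end{equation}
Then $N_j=\tO(\log B\log(2m)/(\Delta_j\Delta_S))$. As $\Delta_S>\alpha/(10H)$, the pools and folds together have the stated size.

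Apply Lemma~\ref{lem:est} at each scale with failure probability $\delta/(8(S+1))$. Give the estimates of $\mu w$ and $Qq_t$ a total failure probability of $\delta/8$. All estimates are then accurate on an event $\mathcal E$ of probability at least $1-\delta/4$.

\subsection{Termination}
Let $w^*=dP/d\mu$ and
\[
V(w)=\mu\big(w^*\log(w^*/w)-w^*+w\big)\ge0 .
\]
Initially $V\le\log B$. The integrand increases in $w$ for $w\ge w^*$, so the cap at $B$ cannot raise $V$. Using $e^{\eta g}\le1+\eta g+\eta^2$, the update \eqref{eq:update} changes $V$ by at most
\begin{equation}
-\eta\big(Pg-\mu(wg)\big)+\eta^2\mu w .
\label{eq:drop}
\end{equation}

On $\mathcal E$, rescaling ends with $|\mu w-1|\le\Delta_S/4$, and it increases $w$ only if $\mu w<1$. An alarm multiplies $w$ by at most $e^{1/16}$. Hence $\mu w\le2$ throughout.

A rescaling has $Pg-\mu(wg)\ge\Delta_S/16$, so by \eqref{eq:drop} it lowers $V$ by at least $\Delta_S^2/2048$. An alarm at scale $j$ has $(P-Q)g>\Delta_j/2$, and therefore $Pg-\mu(wg)\ge\Delta_j/4$. It lowers $V$ by at least $\Delta_j^2/128$. No abort rule is triggered, and the loop returns within $K+1$ rounds.

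Evaluating $w$ takes at most $K$ test evaluations. Rejection sampling accepts with probability at least $1/(2B)$. By the geometric tail bound, the offline cost is polynomial outside a further event of probability $\delta/8$.

\subsection{The Pools Remain Representative}
For a test $f$, a trace $z$ and a partner $(z',\omega)$, define the true discrepancy
\[
X=\max_{1\le t\le H}|(P-Q)q_t|\le2 .
\]
We claim that, outside an event of probability $\delta/8$, every test of the final round satisfies on $\mathcal E$
\begin{equation}
\Pr(X>\tfrac32\Delta_j)\le\varrho_j,\qquad j=0,\dots,S.
\label{eq:tail}
\end{equation}
Here $Q$ and $f$ are fixed, and the probability is over a new $z\sim P^{\otimes H}$ and its partner.

Assign an independent random stream in advance to each use of randomness or offline data. In particular, there is one partner stream for each round, scale, trace and test. Fix $j$, and condition on everything except the traces of $\mathcal P_j$ and their partner streams.

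An \emph{alarm list} gives the round, trace index, test index, slot and sign of each of at most $K_j$ alarms at scale $j$. There are at most $(2M_j+1)^{K_j}$ lists. For a fixed list, consider the run in which the audit at scale $j$ is replaced by the listed alarms. The other scales have their own pools and estimation modules, so they are affected by $\mathcal P_j$ only through these alarms. In this run, the law $Q$ and the tests of every round thus depend only on the conditioned data, the listed traces and their partner streams.

At least $N_j-K_j$ traces are not listed. Fix a round and a test index. Given the listed traces and their streams, the unlisted traces and their partners are i.i.d. with the law used in \eqref{eq:tail}. If \eqref{eq:tail} fails for this round, test and $j$, the probability that all of them have $X\le\frac32\Delta_j$ is at most $e^{-\varrho_j(N_j-K_j)}$. By \eqref{eq:Nj}, the union of these events over lists, rounds, tests and scales has probability at most $\delta/8$.

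The actual run coincides with the run for its own alarm list. Its final round has no alarm, so on $\mathcal E$ every trace of $\mathcal P_j$ has $X\le\frac32\Delta_j$ for every test. This proves the claim.

\subsection{From Slots to Trajectories}
The mean of $Pq_t$ is the mean of $f$ when the first $t$ inputs follow $P$ and the rest follow $Q$. The mean of $Qq_t$ is the same quantity with $t-1$ in place of $t$. Hence
\[
P^Hf-Q^Hf=\sum_{t=1}^H\E[(P-Q)q_t].
\]
The intervals $(\frac32\Delta_j,3\Delta_j]$ cover $(\frac32\Delta_S,2]$. By \eqref{eq:tail},
\[
\E X\le\tfrac32\Delta_S+\sum_{j=0}^S3\Delta_j\varrho_j=\tfrac92\Delta_S .
\]
So $|P^Hf-Q^Hf|\le H\,\E X\le\alpha$. The failure probabilities add up to $\delta/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:chi}}
\label{app:main}

\subsection{Statements 1--3}
Over at most $K+1$ rounds, the solver fails with probability at most $\delta/8$, and the implication in Lemma~\ref{lem:tests} fails with probability at most $\delta/4$. With Lemma~\ref{lem:cal}, this gives the FJ property and statement 2 with probability at least $1-7\delta/8$. The counts follow from $H=\tO(\tau)$ and $\alpha^{-2}=\tO(G^2\tau\epsilon^{-2})$.

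If $\theta$ is $\varsigma$-qualified, use the corresponding $\theta'$ in the definition of the gap. This gives $(1-\lambda_0)\varsigma-4G\tau\lambda_0\le\epsilon\le\varsigma/2$, so $1/\lambda_0\le2+8G\tau/\varsigma$. Dividing $\lambda$ by $\lambda_0$ proves the KKT claim.

\subsection{The Solver}
If $\mathcal R_Q\ne\emptyset$, a minimizer of $J_0^Q$ subject to $J_i^Q\le\epsilon/8$ exists by compactness. It satisfies (S) by the Fritz John theorem.

For statement 4 we use the classical method of feasible directions \cite{zoutendijk}. Estimate all values and gradients from fresh rollouts with accuracy $\epsilon/32$. The second moments are at most $\Gamma^2$, so medians of means achieve the required confidence with polynomially many rollouts.

Among the references whose estimated constraint values are at most $5\epsilon/32$, start at one with the least estimated objective. If there is none, return any pair. Otherwise the starting point has $J_i^Q\le3\epsilon/16$ for $i\ge1$, and its objective exceeds that of any member of $\mathcal R_Q$ by at most $\epsilon/16$.

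At the current $\theta$, let $\mathcal I$ contain $0$ and all $i\ge1$ with estimated value at least $-\epsilon/4$. Let $\hat g_i$ be the gradient estimates. By the minimax theorem,
\[
\min_\lambda\gap_\theta\Big(\sum_{i\in\mathcal I}\lambda_i\hat g_i\Big)=\max_{\theta'}\min_{i\in\mathcal I}\langle\hat g_i,\theta-\theta'\rangle,
\]
where $\lambda$ is a probability vector on $\mathcal I$, and $\theta'\in\Theta$ satisfies $\|\theta'-\theta\|\le1$. Solve this convex problem. If its value is at most $\epsilon/4$, return $\theta$ and the minimizing $\lambda$. Otherwise move to $\theta+\eta(\theta'-\theta)$ with $\eta=\epsilon/(8(\beta+\Gamma))$.

A move lowers each $J_i^Q$ with $i\in\mathcal I$ by at least $7\eta\epsilon/32-\beta\eta^2/2\ge\eta\epsilon/8$. Each other constraint is below $-7\epsilon/32$ and rises by at most $\Gamma\eta\le\epsilon/8$. The initial bounds are thus preserved, and the returned pair satisfies (S). There are at most $64(\beta+\Gamma)\epsilon^{-2}$ moves. The rejection sampling for all solver calls has polynomial cost outside an event of probability $\delta/8$. \hfill$\blacksquare$

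\subsection{Unbounded Ratios}
Under the hypothesis of Remark~\ref{rem:chi}, the set $\{dP/d\mu>B/2\}$ has $P$-probability at most $u=2A/B$. Let $P'$ be $P$ conditioned on its complement. If $u\le1/2$, then $dP'/d\mu\le B$. The $n$ online inputs can be coupled with inputs from $P'$ except with probability $nu$. The functions $J_i^P$ and $J_i^{P'}$, and their gradients, differ by at most $2H\Gamma u$.

Choose $B$ so that $nu\le\delta$ and $2H\Gamma u\le\epsilon/32$. Since $n$ is polylogarithmic in $B$, a value polynomial in $A$, $1/\delta$ and the other parameters suffices. Apply Lemma~\ref{lem:cal} and the projection argument to $P'$, and \eqref{eq:trunc} to $P$. The spare $\epsilon/32$ in \eqref{eq:transfer} absorbs the difference.

This argument has offline cost polynomial in $1/\delta$. To recover $\log(1/\delta)$, run the algorithm $\mathcal O(\log(1/\delta))$ times at constant confidence and accuracy $\epsilon/4$, with a polynomial cutoff. Then use $\tO(\Gamma^2\epsilon^{-2})$ fresh online traces to estimate, within $\epsilon/16$, the values of all outputs and references and the weighted gradient of each output. Return an output whose estimates satisfy \eqref{eq:fj} with $\epsilon/2$ and whose estimated objective is least among such outputs. With probability $1-2\delta$, some run succeeds and all these estimates are accurate. The selected pair then satisfies statements 1 and 2. \hfill$\blacksquare$

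\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Notation is local to this appendix, and $C$ denotes absolute constants.

For part 1, let $\xi\in\{\pm1\}$, let $\mu$ be uniform, and let $P$ have mean $\pm10\epsilon$. Take $\Theta=[-2,2]$, actions $a\in\{0,1\}$, cost $a$, and $\pi_\theta(1\mid\xi)=\frac14+(\theta-\xi)^2/18$. The Fisher information is at most $1$, and the gap equals $|\theta-\E\xi|/9$. An $\epsilon$-KKT point thus reveals the sign of $\E\xi$. The two laws have relative entropy $\mathcal O(\epsilon^2)$, so Pinsker's inequality gives the bound.

\subsection{Construction for Part 2}
Let $T$ be large and $R=\lceil2\log T\rceil$. Define the ramp
\[
r(u)=\int_0^{\max(u,0)}\max\{0,\min(v,1,R+1-v)\}\,dv .
\]
Then $0\le r\le R$, $0\le r'\le1$ and $r'^2\le2r$. Also $r(u)=u-\frac12$ on $[1,R]$. The parameter is $\theta=(h,x)\in[2,T]\times[-1,1]^T$. Write $r_j=r(h-j)$ and $r'_j=r'(h-j)$. At most $R+1$ of the $r_j'$ are nonzero.

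Let $\psi(u)=1/(1+e^{-u})$. The policy ignores the state and builds a word. At step $j=1,\dots,T$, it appends $\pm1$ with probability $\psi(\pm r_jx_j-1)$, and otherwise it stops. It also draws an independent bit $e$ with mean $\frac14+\frac h{2T}$. The action consists of the word and $e$.

Let $\sigma\in\{\pm1\}^T$ be hidden, and let $\ell$ be the length of the common prefix of the word and $\sigma$. The next state is $1$ with probability
\[
\tfrac12+\kappa e-\tfrac{\ell}{4T}\in[\tfrac14,\tfrac34],
\]
and $0$ otherwise. The constant $\kappa\le\frac14$ is fixed below. The cost equals the state. In the source environment the next state is a fair bit, whatever $\sigma$ is.

Put $y_j=\sigma_jx_j$, $p_j=\psi(r_jy_j-1)$ and $\rho_t=\prod_{j\le t}p_j$, with $\rho_0=1$. Then $J_0=\text{const}+F/(4T)$, where
\[
F=2\kappa h-\Phi,\qquad\Phi=\sum_{t=1}^T\rho_t .
\]
With $b_j=(1-p_j)\sum_{t\ge j}\rho_t$, we have
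\[
\partial\Phi/\partial y_j=r_jb_j,\qquad\partial\Phi/\partial h=\sum_jr'_jy_jb_j .
\]

\subsection{Stationary Points Reveal the Word}
Let $\eta=c_1/R^4$ with $c_1$ small, and suppose $\gap_\theta(\nabla F)\le\eta$. We show that $\rho_{T-2}\ge c_0$ for an absolute constant $c_0>0$.

Set $k=\lfloor h\rfloor-1$. Then $r_j\ge\frac12$ for $j\le k$, $r_k<\frac32$ and $r'_k=1$. Call $j$ \emph{low} if $y_j\le\frac12$.

\emph{Step 1: Low indices contribute little.} A low $y_j$ can be raised by $\frac12$, so $r_jb_j\le2\eta$. Thus $b_j\le4\eta$ for low $j\le k$. For $j>k$ we have $p_j\le\frac12$, so $b_{k+1}\le1$. If $k+1$ is low, then $r'_{k+1}b_{k+1}\le\sqrt{2r_{k+1}b_{k+1}}\le2\sqrt\eta$. Also $r_j'=0$ for $j>k+1$. The low indices therefore contribute at most $4(R+1)\eta+2\sqrt\eta$ to $\partial\Phi/\partial h$ in absolute value.

\emph{Step 2: No intermediate reach probabilities.} If $j\le k$ is not low, then $1-p_j\le-\log p_j\le e^{1-r_j/2}$. Since $r_j\ge\min(k-j+\frac12,R-\frac12)$, these bounds sum to at most $C$. So the product of the corresponding $p_j$ is at least an absolute constant $2c_0$. Fix $\kappa=c_0/24$.

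Suppose $t\le k$ and $\rho_t<c_0$. Then the low indices $j\le t$ have $\prod p_j<\frac12$, and hence $\sum(1-p_j)>\frac12$. Raise each of these $y_j$ by $1/(2(t-j+1))$. This is a feasible move of length at most $1$. Since $b_j\ge(1-p_j)(t-j+1)\rho_t$, its first-order gain is at least $\rho_t/8$. Therefore
\begin{equation}
\rho_t\ge c_0\quad\text{or}\quad\rho_t\le8\eta,\qquad\text{for all }t\le k .
\label{eq:dich}
\end{equation}

\emph{Step 3: The case $\rho_k\le8\eta$ is impossible.} Let $t\le k$ be the first index with $\rho_t\le8\eta$. By \eqref{eq:dich}, $p_t\le8\eta/c_0$. So $t$ is low and $e^{-r_t}\le C\eta$, which also forces $h\ge3$. Step 1 gives $\sum_{t'\ge t}\rho_{t'}=b_t/(1-p_t)\le8\eta$. Hence $b_j\le8\eta$ for all $j\ge t$.

If $j<t$ is not low and $r_j'\ne0$, then $t-j\le R$ and $r_j\ge r_t$. So $b_j\le e^{1-r_t/2}(R+1)\le CR\sqrt\eta$. Altogether $\partial\Phi/\partial h\le CR^2\sqrt\eta<\kappa$ for small $c_1$. Lowering $h$ by $1$ then shows a gap above $\kappa>\eta$, a contradiction.

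\emph{Step 4: Conclusion.} We now have $\rho_k\ge c_0$ and $p_k\le\psi(\frac12)$, so $b_k\ge c_0/3$. By Step 1, $k$ is not low, and it contributes at least $c_0/6=4\kappa$ to $\partial\Phi/\partial h$. Other indices that are not low contribute nonnegative amounts. Thus $\partial\Phi/\partial h\ge3\kappa$ and $\partial F/\partial h\le-\kappa$. If $h\le T-1$, raising $h$ by $1$ contradicts the gap bound. So $k\ge T-2$ and $\rho_{T-2}\ge c_0$.

\subsection{Regularity}
View the three outcome probabilities of step $j$ as functions of $u=r_jx_j$. The stopping probability is $p_{\rm stop}=\int_{-1}^1\psi'(v-u)\,dv$, which has order $e^{-|u|}$. All three probabilities are at least $p_{\rm stop}/C$, and their first two derivatives are at most $Cp_{\rm stop}$ in absolute value. Moreover $\|\nabla u\|\le R+1$, and $\nabla u$ is $2$-Lipschitz.

Given that step $j$ is reached, it therefore adds at most $CR^2p_{\rm stop}$ to the Fisher information and to the expected norm of $\nabla^2\log\pi_\theta$. The policy stops at most once, so both totals are at most $CR^2$. Hence $\nabla J_0$ is $CR^2$-Lipschitz.

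Multiplying the parameter by $CR$ makes both constants at most $1$, and divides the gap by at most $CR$. Choose $T$ maximal with $\epsilon\le\eta/(4TCR)$. Then $T$ has order $\epsilon^{-1}/\log^5(1/\epsilon)$, and every $\epsilon$-KKT point has $\rho_{T-2}\ge c_0$.

\subsection{Number of Interactions}
Draw $\sigma$ uniformly. Extend the algorithm by running its output policy for $\lceil3/c_0\rceil$ further steps, and let $n$ be the total number of steps. With probability at least $0.6$, some word then has $\ell\ge T-2$.

Put $g=\lceil4\log_2T\rceil$, $N=\lfloor(T-2)/g\rfloor$ and $n_*=\lfloor T^2/(25g^2)\rfloor$. Suppose $n\le n_*N/2$. For $t=0,g,\dots,(N-1)g$, let $A_t$ be the event that some word has $\ell\ge t+g$, and at most $n_*$ words before the first such word have $t<\ell<t+g$.

Compare with the environment in which $\ell$ is replaced by $\min(\ell,t)$ in the transition law. There the observations are independent of $\sigma_{t+1},\dots,\sigma_T$, so $A_t$ has probability at most $n2^{-g}\le1/T$.

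Stop both experiments when a word with $\ell\ge t+g$, or the $(n_*+1)$th word with $t<\ell<t+g$, is chosen, before its outcome is seen. The stopped history and $\sigma$ determine $A_t$. Only the at most $n_*$ earlier words with $t<\ell<t+g$ have different outcome laws. Each adds at most $g^2/(3T^2)$ to the relative entropy, for a total of at most $1/75$. By Pinsker's inequality, $\Pr(A_t)\le1/T+\sqrt{1/150}\le1/8$ in the true environment.

The ranges $(t,t+g)$ are disjoint and $n\le n_*N/2$. If some word has $\ell\ge T-2$, then at least half of the events $A_t$ occur. By Markov's inequality, this has probability at most $1/4$, a contradiction. Hence $n>n_*N/2$, which has order $T^3/\log^3T$, that is, $\epsilon^{-3}/\log^{18}(1/\epsilon)$. \hfill$\blacksquare$

\end{document}
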